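\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{float}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{scenario}{Scenario}

\newcommand{\bits}{\{0,1\}}
\newcommand{\pp}{\mathsf{pp}}
\newcommand{\Ob}{\mathsf{Ob}}
\newcommand{\Key}{\mathsf{Key}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Seal}{\mathsf{Seal}}
\newcommand{\Open}{\mathsf{Open}}

\title{Auditing Generalization Without New Data,\\ and the Impossibility of Differing-Inputs Obfuscation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

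\maketitle

\begin{abstract}
Moitra, Mossel and Sandon showed that a model which fits only its training set can be made indistinguishable from an accurate one. Their example is a distribution whose samples are easy to recognize and hard to produce. We ask whether these two properties always suffice: must anyone who can test generalization also be able to produce new data? We assume subexponentially secure indistinguishability obfuscation, subexponential hardness of decisional Diffie--Hellman, and hardness of unsatisfiability for nondeterministic circuits. We prove that
\begin{enumerate}
\item[(1)] there are distributions for which new samples are hard to produce, and yet one fixed public key lets anyone estimate the accuracy of every model, of any polynomial size, and
\item[(2)] differing-inputs obfuscation for circuits and extractable witness encryption for $\mathbf{NP}$ do not exist, even without auxiliary input.
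\end{enumerate}
The existence of differing-inputs obfuscation was left open by Barak et al.\ in 2001. Earlier negative results for circuits relied on a special-purpose obfuscation conjecture or on knowledge assumptions.
\end{abstract}

\newpage

\section{Introduction}

The usual way to vet a model is to run it on data that its author has never seen. Moitra, Mossel and Sandon \cite{MMS} studied what happens when no such data can be had. They considered distributions for which it is easy to check that a point is valid but computationally hard to find a new valid point. For one such distribution they showed that a malicious learner can {\em spoof} generalization. It releases either a perfect model or one that is at chance away from the training set, and no efficient observer can tell which.

Their distribution is tailored to their proof, but the explanation it suggests is quite general. The two models agree on every input that the observer can find. If the models are also obfuscated, there seems to be nothing left to go on. This would mean that whenever fresh data is out of reach, so is trust. The following scenario shows what is at stake.

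\begin{scenario}
A laboratory owns a simulator that produces certified examples. It would like to publish something, once, that lets anybody measure the accuracy of any future model, but it does not want to give away the ability to produce certified examples. A public test set will not do, because a large enough model can memorize it. Indeed, whatever the laboratory publishes, a model can contain a copy and be tuned against it.
\end{scenario}

\noindent This leads to our question: {\em Does testing generalization require the ability to produce new data?} We show that, under standard assumptions, it does not.

\begin{enumerate}
\item[(1)] Take any efficiently samplable learning problem and attach a publicly checkable tag to each example. We construct a public {\em audit key} from which anyone can estimate the accuracy of any model. The guarantee holds for all models at once, including those that are much larger than the key and were built with full knowledge of it. Nevertheless, given the key and any polynomial number of samples, it is hard to produce a single new one.

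\item[(2)] There are pairs of circuits for which it is hard to find an input where they disagree, and yet it is easy to tell which of the two a given program computes, however that program is written. This rules out differing-inputs obfuscation for circuits. The same construction rules out extractable witness encryption.
\end{enumerate}

The second result concerns an old question in cryptography. After proving that virtual black-box obfuscation is impossible, Barak et al.\ \cite{BGI} proposed two weaker notions and left their existence open. {\em Indistinguishability obfuscation} hides which of two equivalent circuits was obfuscated. It has since been constructed from well-studied assumptions \cite{JLS}. {\em Differing-inputs obfuscation} asks for the same guarantee whenever a point of disagreement is hard to find. This is exactly what the general explanation of spoofing needs, and it has many other applications \cite{ABGSZ,BCP}. Extractable witness encryption \cite{GKPVZ} is the analogous strengthening of witness encryption \cite{GGSW}.

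Boyle, Chung and Pass \cite{BCP} showed that the two notions of obfuscation coincide when the circuits disagree on only polynomially many inputs. In the other direction, Garg, Gentry, Halevi and Wichs \cite{GGHW} ruled out differing-inputs obfuscation and extractable witness encryption with auxiliary input, under the conjecture that a particular program can be obfuscated without enabling signature forgery. Boyle and Pass \cite{BP} showed that differing-inputs obfuscation conflicts with certain knowledge assumptions. Bellare, Stepanovs and Waters \cite{BSW} obtained an impossibility result from standard assumptions, but for Turing machines with inputs of unbounded length. To our knowledge, no impossibility result from standard assumptions was known for circuits or for witness encryption, with or without auxiliary input (see \cite{BMM} for a recent account of the latter).

Our first result also complements work on undetectable backdoors \cite{GKVZ} and on the limits of generalization measures \cite{GNSW}. On our distributions there is an efficiently computable function of the model and a single sample that determines the generalization error to any inverse polynomial precision, although nobody can build a validation set.

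\subsection{Definitions and Main Results}

Efficient means randomized polynomial time. Models are Boolean circuits, and adversaries are families of polynomial-size circuits. All statements are for sufficiently large $n$.

\begin{definition}
A {\em data source} is an efficient algorithm $D$ that, on input $1^n$, outputs a public string $\pp$ and a secret circuit. The circuit samples pairs $(X,f(X))$, where $X$ is uniform on a set $S$ of strings and $f:S\to\bits$.
\begin{enumerate}
\item $D$ is {\em checkable} if membership in $S$ can be decided efficiently given $\pp$.
\item $D$ is {\em hard to extend} if, for every polynomial $m$, every adversary that receives $\pp$ and independent samples $(X_1,f(X_1)),\dots,(X_m,f(X_m))$ outputs an element of $S\setminus\{X_1,\dots,X_m\}$ with negligible probability.
\end{enumerate}
\end{definition}

\begin{definition}
A data source $D$ is {\em auditable up to size $M$} if there is a randomized algorithm for which the following holds with probability at least $1-2^{-n}$ over the output of $D$. For every circuit $\widehat f$ of size at most $M$ and every $\epsilon\ge 2^{-n/2}$, the algorithm, given $(\pp,\widehat f,\epsilon)$, runs in time $\mathrm{poly}(n,|\widehat f|,1/\epsilon)$ and with probability at least $1-2^{-n}$ outputs a number within $\epsilon$ of
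\[\Pr_{X\sim S}[\widehat f(X)=f(X)].\]
We call $D$ {\em auditable} if this holds with $M=2^{n/2}$.
\end{definition}

\begin{remark}
In \cite{MMS} the observer sees only the samples and the model, and the public information is written into every sample. We can do the same by prefixing $\pp$ to each element of $S$. On an auditable source the observer can then tell accuracy $1$ from accuracy $1/2$. So no learning algorithm strongly spoofs $f$ in the sense of \cite{MMS}, for any polynomial number $m\ge 1$ of samples.
\end{remark}

We use three assumptions. The cryptographic terms are explained in Section~\ref{sec:prelim}.
\begin{enumerate}
\item[(A1)] There exist a subexponentially secure indistinguishability obfuscator for circuits and a subexponentially secure one-way function.
\item[(A2)] The decisional Diffie--Hellman (DDH) problem is subexponentially hard in some family of groups of prime order.
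\item[(A3)] For every polynomial $q$, there are only finitely many $n$ for which a nondeterministic circuit of size $q(n)$ recognizes the unsatisfiable formulas of length at most $n$.
\end{enumerate}
The last is the almost-everywhere form of $\mathbf{coNP}\not\subseteq\mathbf{NP}/\mathrm{poly}$.

A {\em learning problem} is an efficient algorithm that, on input $1^n$, outputs a circuit $Z$ mapping each index $i\in\bits^n$ to an example $z_i$ and a label $y_i\in\bits$. A {\em tagged version} of it is a data source with $S=\{(i,z_i,\sigma_i):i\in\bits^n\}$ and $f(i,z_i,\sigma_i)=y_i$, for some strings $\sigma_i$.

\begin{theorem}\label{thm:audit}
Assume (A1), (A2) and (A3). Then every learning problem has a tagged version that is checkable, hard to extend, and auditable.
\end{theorem}

For the second result we recall two definitions. A {\em differing-inputs obfuscator} \cite{BGI} is an efficient compiler $O$ that preserves the function computed by a circuit and has the following property. For every efficient distinguisher there is an efficient extractor such that, whenever the distinguisher tells $O(C_0)$ from $O(C_1)$ with inverse polynomial advantage for circuits of equal size, the extractor, given $(C_0,C_1)$, finds an $x$ with $C_0(x)\ne C_1(x)$ with inverse polynomial probability. A {\em witness encryption} scheme encrypts a bit to an $\mathbf{NP}$ statement so that any witness decrypts it. It is {\em extractable} if, in the same sense, distinguishing encryptions of $0$ and $1$ implies finding a witness. In the variants {\em with auxiliary input}, the distinguisher and extractor both receive an additional string. These variants demand more, so they are easier to refute.

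\begin{theorem}\label{thm:dio}
Assume (A1), (A2) and (A3). Then there are an efficient algorithm that samples pairs of circuits $(C_0,C_1)$ of equal size and an efficient algorithm $A$ with the following properties.
\begin{enumerate}
\item Every adversary that is given $(C_0,C_1)$ finds an $x$ with $C_0(x)\neq C_1(x)$ with negligible probability.
\item With probability at least $1-2^{-n}$ over the pair, for both $b\in\bits$ and every circuit $C'$ of size at most $2^{n/3}$ that is equivalent to $C_b$, we have $\Pr[A(C')=b]\ge 1-2^{-n}$.
\end{enumerate}
In particular, there is no differing-inputs obfuscator for circuits. There is also no extractable witness encryption scheme for $\mathbf{NP}$. Both conclusions hold without auxiliary input.
\end{theorem}

The DDH assumption is needed only for models that are larger than the key.

\begin{theorem}\label{thm:bounded}
Assume (A1) and (A3). For every polynomial $M$, every learning problem has a tagged version that is checkable, hard to extend, and auditable up to size $M(n)$. Moreover, neither differing-inputs obfuscation for circuits nor extractable witness encryption for $\mathbf{NP}$ exists with auxiliary input.
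\end{theorem}

\begin{remark}\label{rem:ph}
Suppose that in place of (A3) we assume only that the polynomial hierarchy does not collapse. Then all three theorems hold with ``negligible'' weakened to ``less than $1/p(n)$ for infinitely many $n$, for every polynomial $p$.'' This still rules out the extractors, since they must succeed at all large lengths.
\end{remark}

These results have limits. As in \cite{MMS}, the source is honest, and the hardness of producing data comes from cryptographic tags. We do not claim that the key hides $Z$. Our sampler of circuit pairs keeps its coins secret, so Theorem~\ref{thm:dio} does not rule out {\em public-coin} differing-inputs obfuscation \cite{IPS}.

\subsection{Proof Ideas}

We start from the program proposed in \cite{GGHW}, which in our language is an obfuscated holdout set with exponentially many rows. Given a circuit $C$ and a nonce, it picks a pseudorandom row $R_i$ and outputs the single bit $C(R_i)$. This clearly allows auditing. The difficulty is to prove that it does not leak a tag. The usual method is to pass to an equivalent program that does not contain the secret. Here every row is used for a huge number of circuits, so the truth table of the program determines every tag, and no such equivalent program exists.

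Our main idea is to erase a row by {\em cancellation}. On half of its inputs, chosen pseudorandomly, our program does nothing. In the proof we use this idle half to plant a formula $\psi$ on $n$ variables and an index $j$. On an idle input the modified program tries a pseudorandom assignment, and if this satisfies $\psi$ it outputs $1-C(R_j)$. If $\psi$ is unsatisfiable, nothing has changed, so a successful forger outputs the tag of a random $j$ with probability about $2^{-n}$. If $\psi$ has exactly one solution, then $C(R_j)$ and its complement are output with exactly the same probability. Together they make a fair coin, so row $j$ can be removed from the program, and the forger outputs its tag with probability far below $2^{-n}$.

A gap between two exponentially small probabilities does not give an efficient algorithm. It does give a short {\em proof} that $\psi$ is unsatisfiable, by the set lower bound protocol of Goldwasser and Sipser \cite{GS}, and this contradicts (A3). The strategy of planting a formula in an obfuscated program, so that an attacker yields a nondeterministic algorithm for unsatisfiability, comes from Ilango, Li and Williams \cite{ILW} and Ilango and Lombardi \cite{IL}. What we add is the use of the planted solution to cancel a secret.

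This proves Theorem~\ref{thm:bounded}. For models larger than the key, we let the auditor evaluate the circuit one gate at a time on encrypted and authenticated wire values, in the style of Jain and Jin \cite{JJ}. The row must then be chosen from a short digest of $C$, and cancellation needs the digest to determine the bit $C(R_j)$. We achieve this by naming each wire with the homomorphic ciphertext that it carries when $C$ is run on an encrypted dummy input. In the proof we replace the dummy by $R_j$. After that the name of a wire determines its value on $R_j$, much as in the somewhere statistically binding hash of Hub\'a\v{c}ek and Wichs \cite{HW}. Since we only ever erase one row, the digest only has to determine one bit. This is why the key does not grow with the model.

\section{Proof of Auditing for Models of Bounded Size}

\subsection{Preliminaries}\label{sec:prelim}

We write $X\approx_\delta Y$ if circuits of size $\mathrm{poly}(n)$ distinguish $X$ from $Y$ with advantage at most $\delta$. A primitive is {\em subexponentially secure} if, for some $\theta>0$, circuits of size $2^{\lambda^\theta}$ break it with advantage at most $2^{-\lambda^\theta}$ at security parameter $\lambda$. For $n\le\kappa\le\mathrm{poly}(n)$, taking $\lambda=\lceil\kappa^{1/\theta}\rceil$ gives an instance that runs in time $\mathrm{poly}(n)$ and has advantage at most $2^{-\kappa}$. We say that this instance has {\em level $\kappa$}.

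Since adversaries are nonuniform, how large $n$ has to be depends only on the polynomial that bounds the sizes of the circuits involved. So we may condition on other random choices, and we may add up advantages over exponentially many hybrids.

\begin{definition}
An {\em indistinguishability obfuscator} of level $\kappa$ is an efficient algorithm $\Ob$ that maps each circuit to an equivalent circuit, such that $\Ob(P)\approx_{2^{-\kappa}}\Ob(P')$ whenever $P$ and $P'$ are equivalent circuits of the same polynomial size.
\end{definition}

Before obfuscating a circuit, we always pad it to the size of the largest circuit that replaces it in the proofs. This size is a fixed polynomial in $n$.

\begin{definition}
A {\em puncturable pseudorandom function} of level $\kappa$ is an efficiently computable keyed function $F_K$ with the following property. From $K$ and an input $u$ one can efficiently compute a key $K\{u\}$ that evaluates $F_K$ everywhere except at $u$. For each fixed $u$, a random $K$, and an independent uniform string $U$,
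\[(K\{u\},F_K(u))\approx_{2^{-\kappa}}(K\{u\},U).\]
\end{definition}

Subexponentially secure one-way functions give pseudorandom generators \cite{HILL} and puncturable pseudorandom functions \cite{GGM,BW,BGIv,KPTZ} of every polynomial level. The latter can have any polynomial input and output lengths. We write $F$ for all of them and let the key indicate which one is meant.

We will repeatedly use the following form of the probabilistic obfuscation argument of Canetti, Lin, Tessaro and Vaikuntanathan \cite{CLTV}, which builds on the puncturing method of Sahai and Waters \cite{SW}.

\begin{lemma}\label{lem:resample}
Let $Q$ be an oracle circuit and let $A_0,A_1$ be circuits, all of polynomial size. Suppose that for each $u\in\bits^k$ the distributions of $A_0(u,U)$ and $A_1(u,U)$ are within total variation distance $\eta$. Let $Q_b[J]$ be $Q$ with its oracle implemented by $u\mapsto A_b(u,F_J(u))$. If $\Ob$ and $F$ have level $\kappa$ and $J$ is a random key, then
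\[\Ob(Q_0[J])\approx_{\delta}\Ob(Q_1[J]),\qquad \delta=O\big(2^k(2^{-\kappa}+\eta)\big).\]
\end{lemma}

\begin{proof}
For $0\le t\le 2^k$, consider the circuit whose oracle uses $A_1$ for $u<t$ and $A_0$ for $u\ge t$. To pass from $t$ to $t+1$, first replace $J$ by $J\{t\}$ and hardwire the answer $A_0(t,F_J(t))$. This gives an equivalent circuit. Then replace $F_J(t)$ by $U$, replace $A_0(t,U)$ by $A_1(t,U)$, and undo the first two changes. The cost is at most $4\cdot2^{-\kappa}+\eta$. The circuits for $t=0$ and $t=2^k$ are equivalent to $Q_0[J]$ and $Q_1[J]$.
\end{proof}

In both of our constructions, a {\em session} is a pair $u=(h,r)\in\bits^e\times\bits^{e+4n}$, where $e$ is a polynomial in $n$. The string $h$ depends on the model, and $r$ is a nonce. A key $J$ assigns to each session an index and a sign,
\[(i_u,s_u)=F_J(u)\in\bits^n\times\bits .\]

\begin{lemma}\label{lem:uniform}
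Suppose $F_J$ has level at least $e+4n$. With probability at least $1-2^{-n}$ over $J$, for every $h$ the distribution of $F_J(h,r)$ for uniform $r$ is within $2^{-n}$ of uniform.
\end{lemma}

\begin{proof}
Let $\Delta_h$ be the distance in question, and let $c_h=\Pr_{r,r'}[F_J(h,r)=F_J(h,r')]$. By Cauchy--Schwarz, $4\Delta_h^2\le 2^{n+1}c_h-1$. Separating the case $r=r'$ and using the security of $F$ gives $\mathbb{E}_J[c_h]\le 2^{-n-1}+2\cdot 2^{-e-4n}$. So $\mathbb{E}_J[\Delta_h^2]\le 2^{-e-3n}$, and $\Pr[\Delta_h>2^{-n}]\le 2^{-e-n}$. Now take a union bound over $h$.
\end{proof}

\subsection{Our construction}

Our two sources differ only in the efficient algorithm $\Key$ that generates the audit key. Let $W$ be a one-way function of level $9n$, and let $\ell$ be its input length.

\begin{algorithm}[H]
\caption{The data source $D$}\label{alg:source}
\begin{enumerate}
\item Run the learning problem to get $Z$. Draw a key $K$ for $F_K:\bits^n\to\bits^\ell$ of level $9n$.
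\item Define $\sigma_i=F_K(i)$, $x_i=(i,z_i,\sigma_i)$, $S=\{x_i:i\in\bits^n\}$ and $f(x_i)=y_i$. The secret circuit maps a uniform $i$ to the {\em row} $R_i=(x_i,y_i)$.
\item Let $V$ be an obfuscation, at level $9n$, of the circuit that accepts $(i,z,\sigma)$ if and only if $z=z_i$ and $\sigma=F_K(i)$.
\item Publish $\pp=(V,\Key(Z,K))$.
\end{enumerate}
\end{algorithm}

The source is checkable because $V$ decides $S$. Let $d$ be the length of a row. Note that $d$ and the size of $V$ do not depend on $\Key$.

We now define $\Key$ for models of size at most $M$. Let each string $h\in\bits^e$ encode a circuit $C_h:\bits^d\to\bits$. Take $e$ large enough that for every model $\widehat f$ of size at most $M$, the circuit that accepts $(x,y)$ when $\widehat f(x)=y$ has an encoding. The algorithm $\Key$ draws $J$ and outputs $\Ob(P)$, where
\[P(u)=\begin{cases} C_h(R_{i_u}) &\text{if } s_u=0,\\ \bot &\text{if } s_u=1,\end{cases}\qquad u=(h,r).\]
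Here $\Ob$ and $F_J$ have level $2e+7n$.

\subsection{Erasable keys}

We first isolate the property of $\Key$ that makes the source hard to extend. We will use it again in Section~\ref{sec:unbounded}.

\begin{definition}
$\Key$ is {\em erasable} if there are efficient algorithms $\Key^\star$ and $\Sim$ such that the following hold for all fixed $Z$ and $K$, every $j\in\bits^n$, and every circuit $\psi$ with $n$ inputs and size at most $n^3$.
\begin{enumerate}
\item If $\psi$ is unsatisfiable, then $\Key^\star(Z,K,\psi,j)\approx_{2^{-2n}}\Key(Z,K)$.
\item If $\psi$ has exactly one satisfying assignment, then $\Key^\star(Z,K,\psi,j)\approx_{2^{-2n}}\Sim(Z,K\{j\},\psi,j)$.
\end{enumerate}
\end{definition}

In the second case the key can be simulated without $\sigma_j$. The next lemma says that $V$ does not reveal $\sigma_j$ either. Statements of this kind are known \cite{SW,BPW}, and we include a proof for completeness.

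\begin{lemma}\label{lem:tag}
Fix $Z$ and $j$. Every adversary that is given $V$ and $K\{j\}$ outputs $\sigma_j$ with probability at most $2^{-3n}$.
\end{lemma}

\begin{proof}
Rewrite the circuit inside $V$ so that it uses $K\{j\}$, and on index $j$ compares $\sigma$ with a hardwired string $\sigma^\star=\sigma_j$. Then replace $\sigma^\star$ by a uniform string. These steps change the probability that the adversary outputs $\sigma^\star$ by $O(2^{-9n})$.

Let $w=W(\sigma^\star)$, $N=|W^{-1}(w)|$ and $k=\lceil\log_2N\rceil+4n$. Draw a uniform $B\in\mathbb{F}_2^{k\times\ell}$ and set $c=B\sigma^\star$. Except with probability $N2^{-k}\le2^{-4n}$, the test $\sigma=\sigma^\star$ is equivalent to the test that $W(\sigma)=w$ and $B\sigma=c$. So we can use the latter test at a cost of $O(2^{-4n})$. Let $p$ be the resulting success probability, and let $p_w$ be its value conditioned on $w$.

Now we invert $W$. Given $w$, guess $k$ from its $\ell+1$ possible values, draw $K$, $B$ and a uniform $c\in\bits^k$, build $V$, and run the adversary. Each of the $N$ preimages of $w$ has hash value $c$ with probability $2^{-k}$. So when $k$ is right, we obtain a preimage with probability at least $N2^{-k}p_w\ge 2^{-4n-1}p_w$. It follows that $p\le(\ell+1)2^{4n+1}2^{-9n}$. The original success probability is therefore $O(2^{-4n})$.
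\end{proof}

\begin{proposition}\label{prop:unsat}
Suppose that $\Key$ is erasable. For every polynomial $p$ there is a polynomial $q$ such that the following holds for all large $n$. If a circuit of size $p(n)$, given $\pp$ and $m\le p(n)$ labeled samples, outputs a new element of $S$ with probability at least $1/p(n)$, then a nondeterministic circuit of size $q(n)$ recognizes the unsatisfiable formulas of length at most $n$.
\end{proposition}

\begin{proof}
Call the given circuit the forger. For a circuit $\psi$ with $n$ inputs and size at most $n^3$, consider the following experiment. Draw $Z$, $K$ and $V$ as in Algorithm~\ref{alg:source}, and draw $j,i_1,\dots,i_m\in\bits^n$ uniformly. Run the forger on $(V,\Key^\star(Z,K,\psi,j))$ and the rows $R_{i_1},\dots,R_{i_m}$. The experiment {\em succeeds} if $j\notin\{i_1,\dots,i_m\}$ and the forger outputs $x_j$. Let $\pi(\psi)$ be the probability of success.

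Suppose that $\psi$ is unsatisfiable. We may replace $\Key^\star$ by $\Key$ at a cost of $2^{-2n}$. The forger then sees its usual input, which is independent of $j$. Hence
\[\pi(\psi)\ge \frac{2^{-n}}{p(n)}-2^{-2n}\ge\frac{2^{-n-1}}{p(n)}.\]
Suppose instead that $\psi$ has exactly one satisfying assignment. We may replace $\Key^\star$ by $\Sim$ at the same cost. When $j\notin\{i_1,\dots,i_m\}$, the input of the forger can then be generated from $Z$, $V$ and $K\{j\}$. So Lemma~\ref{lem:tag} gives
\[\pi(\psi)\le 2^{-2n}+2^{-3n}\le 2^{1-2n}.\]

We separate the two cases by hashing, as in \cite{GS}. Let $\omega\in\bits^N$ denote all the coins of the experiment, where $2n\le N\le\mathrm{poly}(n)$. A polynomial-size circuit decides from $(\psi,\omega)$ whether the experiment succeeds. Draw a uniform affine map $H:\mathbb{F}_2^N\to\mathbb{F}_2^{N-\lceil3n/2\rceil}$, and say that $\psi$ {\em passes} if some successful $\omega$ has $H(\omega)=0$. Given $H$, passing can be verified nondeterministically. The number of such $\omega$ has mean $\pi(\psi)2^{\lceil3n/2\rceil}$, and by pairwise independence its variance is at most its mean. By Chebyshev's inequality, an unsatisfiable $\psi$ passes with probability at least $1-2^{-n/3}$. By Markov's inequality, a uniquely satisfiable $\psi$ passes with probability at most $2^{-n/3}$.

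Now let $\varphi$ be any formula of length at most $n$, viewed as a function of $n$ variables. The reduction of Valiant and Vazirani \cite{VV} adds random affine constraints to $\varphi$ to get a circuit $\psi$ of size $O(n^2)$ on the same variables. If $\varphi$ is unsatisfiable then so is $\psi$. Otherwise $\psi$ has exactly one satisfying assignment with probability at least $1/(8n)$. Draw $20n$ independent pairs $(\psi,H)$, and accept if all of them pass. An unsatisfiable $\varphi$ is accepted with probability $1-o(1)$. A satisfiable one is accepted with probability at most $(1-1/(9n))^{20n}<1/3$.

The majority of $O(n)$ repetitions errs with probability less than $2^{-n-1}$. So one fixed choice of all the affine constraints and maps is correct for every $\varphi$. With this choice hardwired, acceptance is a majority of conjunctions of nondeterministically verifiable conditions. This gives the required circuit.
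\end{proof}

Under (A3), it follows that the source is hard to extend whenever $\Key$ is erasable. Also, a forger that succeeds for all large $n$ would give $\mathbf{coNP}\subseteq\mathbf{NP}/\mathrm{poly}$, which collapses the polynomial hierarchy \cite{Yap}. We use (A3) nowhere else, so this justifies Remark~\ref{rem:ph}.

\subsection{Proof of Theorem~\ref{thm:bounded}}\label{sec:boundedproof}

We now come to the cancellation argument.

\begin{lemma}\label{lem:cancel}
The algorithm $\Key$ defined above is erasable.
\end{lemma}

\begin{proof}
Let $\Key^\star$ draw $J$ and obfuscate
\[P^\star(u)=\begin{cases} C_h(R_{i_u}) &\text{if } s_u=0,\\ 1-C_h(R_j) &\text{if } s_u=1\text{ and }\psi(i_u)=1,\\ \bot &\text{otherwise.}\end{cases}\]
If $\psi$ is unsatisfiable then $P^\star$ is equivalent to $P$, which gives the first condition.

Suppose that $i^\star$ is the only solution of $\psi$. Call a session {\em critical} if $(i_u,s_u)$ is $(j,0)$ or $(i^\star,1)$. Row $j$ is used only in critical sessions, and in these the output is $C_h(R_j)\oplus s_u$.

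Regard $P^\star$ as a circuit with an oracle for $u\mapsto(i_u,s_u)$, and let $A_0(u,\cdot)$ be the identity. Let $A_1(u,\cdot)$ be the permutation of $\bits^n\times\bits$ that exchanges $(j,0)$ and $(i^\star,1)$ if $C_h(R_j)=1$, and is the identity otherwise. Both preserve the uniform distribution. By Lemma~\ref{lem:resample}, we can change from $A_0$ to $A_1$ at a cost of $O(2^{2e+4n}2^{-2e-7n})=O(2^{-3n})$.

The change does not affect which sessions are critical, nor what happens in the others. In a critical session it adds $C_h(R_j)$ to the sign, so the output becomes simply the last bit of $F_J(u)$. Criticality can be tested using $j$ and $\psi$, and all rows other than $R_j$ can be computed from $Z$ and $K\{j\}$. So an equivalent circuit can be built from $(Z,K\{j\},\psi,j)$ and $J$. Let $\Sim$ draw $J$ and obfuscate that circuit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
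The source is checkable, and it is hard to extend by Lemma~\ref{lem:cancel} and Proposition~\ref{prop:unsat}. To audit $\widehat f$, let $h$ encode the test $\widehat f(x)=y$ and run the key on $(h,r)$ for uniform $r$. If $J$ satisfies the conclusion of Lemma~\ref{lem:uniform}, then for every $\widehat f$,
\begin{equation}\label{eq:audit}
\Big|\,2\Pr_r[\text{the output is }1]-\Pr_{X\sim S}[\widehat f(X)=f(X)]\,\Big|\le 2^{1-n}.
\end{equation}
By Hoeffding's inequality, $O(n/\epsilon^2)$ independent sessions give the required estimate.

For the second statement, take the learning problem in which every $z_i$ is empty and every $y_i$ is $1$. Let $O$ be a candidate obfuscator. Let $C_1=V$, and let $C_0$ be a circuit of the same size that always outputs $0$. Since the size of $V$ does not depend on $M$, we can choose $M$ to bound the size of $O(C_b)$. The accuracy of $O(C_b)$ is $b$. So with $\pp$ as auxiliary input, the auditor recovers $b$ with overwhelming probability. An extractor would then compute an element of $S$ from $\pp$ alone, which is impossible because the source is hard to extend.

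For witness encryption, use the statement that $V$ accepts some input. Given an encryption of $b$, audit the circuit that maps $x$ to the result of decrypting with witness $x$, with $M$ chosen to bound its size. Its accuracy is $b$, and the same argument applies.
\end{proof}

\section{Auditing Models of Arbitrary Size}\label{sec:unbounded}

The key in the previous section is longer than the models it audits. So it does not stop a learner who is free to output a larger model. For the same reason, it cannot be placed inside the circuit that is being obfuscated, which is how we will remove the auxiliary input. We now build one key for all sizes.

\subsection{Naming the wires}

We need a homomorphic encryption scheme whose ciphertexts have a fixed length $e=\mathrm{poly}(n)$. We call every string $\nu\in\bits^e$ a {\em name}. Its first $n$ bits give its {\em depth}, an integer between $0$ and $T=2^n-1$. The next lemma is the construction of \cite{CLTV}. We prove it in the exact form that we use.

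\begin{lemma}\label{lem:names}
Assume (A1) and (A2). There are efficient algorithms $\Gen$ and $\Enc$, and efficient deterministic algorithms $\Eval$ and $\Dec$, such that the following hold for $(pk,sk)$ drawn by $\Gen(1^n)$.
\begin{enumerate}
\item $\Dec_{sk}$ maps every name to a bit, and $\Enc_{pk}(b)$ is always a name of depth $0$ that decrypts to $b$.
\item For every $g:\bits^2\to\bits$ and all names $\nu,\nu'$ of the same depth $t<T$, the name $\Eval_{pk}(g,\nu,\nu')$ has depth $t+1$ and decrypts to $g(\Dec_{sk}(\nu),\Dec_{sk}(\nu'))$.
\item $(pk,\Enc_{pk}(0))\approx_{2^{-3n}}(pk,\Enc_{pk}(1))$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (A2), we can take a group of prime order $q$ with generator $\gamma$ in which
\[(\gamma^a,\gamma^b,\gamma^{ab})\approx_{2^{-5n}}(\gamma^a,\gamma^b,\gamma^{ab+1})\]
for uniform $a,b$, since both triples are indistinguishable from a uniform one. A public key $(\gamma^a,\gamma^b,\gamma^c)$ encrypts a bit $\mu$ as $(\gamma^{r+bs},\gamma^{ar+cs+\mu})$ for random $r,s$. When $c=ab$, we decrypt $(c_1,c_2)$ to $1$ if $c_2=c_1^a\gamma$, and we decrypt every other string to $0$. When $c=ab+1$ the ciphertext is uniform whatever $\mu$ is, and we call the key {\em lossy}. A name consists of a depth and a ciphertext, and this fixes $e$.

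Use $\Ob$ and $F$ at level $2e+5n$. Generate exponents by reducing long strings modulo $q$, so that uniform strings give exponents within $2^{-2e-5n}$ of uniform. Draw two keys $I$ and $I'$. For each depth $t$, derive a key pair with $c=ab$ from $F_I(t)$. On input $(g,\nu,\nu')$ of depth $t<T$, the circuit $E$ decrypts both names, applies $g$, and encrypts the result under the key of depth $t+1$ with coins $F_{I'}(g,\nu,\nu')$. Let $pk$ consist of the group, the public key of depth $0$, and $\Ob(E)$. Let $sk$ consist of the group and $I$. The first two properties are immediate.

For the third, let $E_t$ agree with $E$ on inputs of depth less than $t$, and encrypt $0$ without decrypting on inputs of depth at least $t$. Then $E_T=E$. The circuits $E_{t+1}$ and $E_t$ differ only in the bit that they encrypt under the key of depth $t+1$, and neither one decrypts at that depth. So we can hardwire that public key, puncture $I$ at $t+1$, replace the public key by a fresh one, and make it lossy. Lemma~\ref{lem:resample}, applied to $I'$, now changes the encrypted bit to $0$, after which we undo the other changes. This costs $O(2^{-5n})$ for each $t$, and $O(2^{-4n})$ in total. Finally, $E_0$ does not use $F_I(0)$. So the key of depth $0$ can be made lossy in the same way, which hides the plaintext.
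\end{proof}

\subsection{Our construction}

Sessions are again pairs $u=(h,r)$, but now $h$ is a name. A {\em wire} is a pair $w=(u,\nu)$ of a session and a name, so it has $3e+4n$ bits. From now on $\Ob$ and the new pseudorandom functions have level $\kappa=3e+7n$. Let $G:\bits^a\to\bits^{2a}$ be a pseudorandom generator of level $\kappa$, with $a\ge\kappa$.

We use three independent keys. As before, $J$ gives the index and sign of each session. The key $J'$ gives a one-bit pad $F_{J'}(w)$ for each wire. The key $J''$ gives an $a$-bit authenticator $F_{J''}(w,c)$ for each wire $w$ and bit $c$. The value on a wire is handed to the auditor as a {\em token}, using two subroutines.
\begin{itemize}
\item $\Seal(w,b)$ sets $c=b\oplus F_{J'}(w)$ and returns the token $(c,F_{J''}(w,c))$.
\item $\Open(w,(c,\tau))$ returns $c\oplus F_{J'}(w)$ if $G(\tau)=G(F_{J''}(w,c))$. Otherwise it aborts, and the whole program outputs $\bot$.
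\end{itemize}

The algorithm $\Key(Z,K)$ draws $(pk,sk)$, independent names $\nu_1,\dots,\nu_d$ from $\Enc_{pk}(0)$, and the keys $J,J',J''$. It discards $sk$ and outputs $(pk,\nu_1,\dots,\nu_d,\Ob(P))$, where $P$ is the following program.

\begin{algorithm}[H]
\caption{The audit program $P$}\label{alg:audit}
{\bf Input:} A session $u=(h,r)$ and one request. Malformed inputs give $\bot$.
\begin{enumerate}
\item Compute $(i_u,s_u)=F_J(u)$. If $s_u=1$, output $\bot$. Otherwise set $R=R_{i_u}$.
\item On request {\sc Start}: for each $1\le k\le d$, output $\Seal((u,\nu_k),R[k])$, where $R[k]$ is the $k$th bit of $R$.
\item On request {\sc Gate}$(g,\nu,\nu',\xi,\xi')$, where $\nu$ and $\nu'$ have the same depth $t<T$: compute $b=\Open((u,\nu),\xi)$ and $b'=\Open((u,\nu'),\xi')$, and output
\[\Seal\big((u,\Eval_{pk}(g,\nu,\nu')),\,g(b,b')\big).\]
\item On request {\sc Finish}$(\xi)$: output $\Open((u,h),\xi)$.
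\end{enumerate}
\end{algorithm}

Within a session anyone can compute on the hidden row at will. However, only the wire named $h$ can be revealed, and changing $h$ changes the session.

\begin{lemma}\label{lem:auditable}
With this choice of $\Key$, the source in Algorithm~\ref{alg:source} is auditable.
\end{lemma}

\begin{proof}
Given $\widehat f$ of size at most $2^{n/2}$, let $C$ be a circuit of two-input gates for the test $\widehat f(x)=y$. Its depth is less than $T$. By inserting gates that copy a value, we may assume that every gate reads two values from the layer directly below it. This increases the size at most polynomially. Give the $k$th input the name $\nu_k$. Give a gate of type $g$ whose inputs are named $\nu$ and $\nu'$ the name $\Eval_{pk}(g,\nu,\nu')$. Let $h$ be the name of the output gate. None of these names depends on the session.

Draw $r$ uniformly and set $u=(h,r)$. Make a {\sc Start} request, then one {\sc Gate} request for each gate in order, and then a {\sc Finish} request with the last token. If $s_u=1$ the result is $\bot$. If $s_u=0$ then, by induction, the token for a gate with name $\nu$ is $\Seal((u,\nu),b)$, where $b$ is the value of that gate on $R_{i_u}$. This is true even if several gates share a name. So the result is $C(R_{i_u})$. By Lemma~\ref{lem:uniform}, with probability at least $1-2^{-n}$ inequality \eqref{eq:audit} holds for all $\widehat f$ at once, and we finish as before.
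\end{proof}

\subsection{Proof of Theorem~\ref{thm:audit}}

By Lemma~\ref{lem:auditable} and Proposition~\ref{prop:unsat}, the theorem follows from the next lemma.

\begin{lemma}
The algorithm $\Key$ of this section is erasable.
\end{lemma}

\begin{proof}
Let $\Key^\star$ be $\Key$ with two changes to the program. If $s_u=1$ and $\psi(i_u)=1$, it sets $R=R_j$ and continues, instead of outputting $\bot$. On a {\sc Finish} request, it outputs $\Open((u,h),\xi)\oplus s_u$. If $\psi$ is unsatisfiable then the new program is equivalent to $P$, which gives the first condition.

Now suppose that $i^\star$ is the only solution of $\psi$. As before, call a session critical if $(i_u,s_u)$ is $(j,0)$ or $(i^\star,1)$. These are exactly the sessions that use row $j$. We transform the output of $\Key^\star$ in five steps.

\medskip\noindent{\bf Step 1: Make the names determine the values.}
Draw each $\nu_k$ from $\Enc_{pk}(R_j[k])$ instead of $\Enc_{pk}(0)$. Since $sk$ is not used anywhere, this costs at most $d\,2^{-3n}$ by Lemma~\ref{lem:names}.

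For Steps 2 to 4, fix $pk$, $sk$ and $\nu_1,\dots,\nu_d$. Write $v(\nu)=\Dec_{sk}(\nu)$, and write $v(w)=v(\nu)$ for a wire $w=(u,\nu)$.

\medskip\noindent{\bf Step 2: Reject wrong values.}
Call a pair $(w,c)$ {\em wrong} if $w$ belongs to a critical session and $c\oplus F_{J'}(w)\ne v(w)$. Given $sk$, the program can test this efficiently. We will change $\Open$ so that it aborts on all wrong pairs.

Fix $J$ and $J'$, which determines the wrong pairs. Order all pairs $(w,c)$ by the depth of the name in $w$, breaking ties lexicographically. For a pair $p$, let $P_{<p}$ be the program in which $\Open$ also aborts on the wrong pairs that precede $p$, and define $P_{\le p}$ likewise. We claim that
\[\Ob(P_{<p})\approx_{O(2^{-\kappa})}\Ob(P_{\le p}).\]
If $p$ is not wrong, the two programs are equivalent. So suppose that $p$ is wrong and has depth $t$.

We first check that neither program outputs a token for $p$, on any input. In a critical session, {\sc Start} seals the value $R_j[k]=v(\nu_k)$ on the wire named $\nu_k$, and these pairs are not wrong. A {\sc Gate} request that seals a value at depth $t$ first opens two tokens at depth $t-1$ in the same session. All pairs of that depth precede $p$. So if the session is critical and the program does not abort, the opened values are $v(\nu)$ and $v(\nu')$. The sealed value is then
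\[g(v(\nu),v(\nu'))=v(\Eval_{pk}(g,\nu,\nu')),\]
and again the pair is not wrong.

Hence the outputs of $P_{<p}$ depend on $\tau=F_{J''}(p)$ only through the string $G(\tau)$ used in $\Open$. Puncture $J''$ at $p$ and hardwire $G(\tau)$, which gives an equivalent program. Replace $\tau$ by a uniform string, and then replace $G(\tau)$ by a uniform string of length $2a$. Except with probability $2^{-a}$, this string is outside the image of $G$. In that case $\Open$ always aborts on $p$, and the program is equivalent to $P_{\le p}$. This proves the claim. There are $2^{3e+4n+1}$ pairs, so the whole step costs $O(2^{-3n})$.

After this step, in a critical session every value that is sealed or successfully opened on a wire $w$ equals $v(w)$.

\medskip\noindent{\bf Step 3: Absorb the values into the pads.}
Fix $J$ and $J''$. The program, including its test for wrong pairs, uses $J'$ only through the oracle $w\mapsto F_{J'}(w)$. On wires of critical sessions, replace the answer of this oracle by $F_{J'}(w)\oplus v(w)$. Adding a fixed bit preserves the uniform distribution, so by Lemma~\ref{lem:resample} this costs $O(2^{-3n})$.

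On a wire $w$ of a critical session, the only bit $c$ that is now issued or accepted is $F_{J'}(w)$. So, in terms of the original subroutines $\Seal$ and $\Open$, the program is equivalent to one that treats critical sessions as follows.
\begin{itemize}
\item Wherever it would have sealed a value on a wire $w$, it outputs $\Seal(w,0)$.
\item It aborts unless every token it receives opens to $0$.
\item It answers a {\sc Finish} request that does not abort with $v(h)\oplus s_u$.
\end{itemize}
Other sessions are handled as in $\Key^\star$. We switch to this program. It does not compute $R_j$, and it uses $sk$ only to compute $v(h)$.

\medskip\noindent{\bf Step 4: Cancel the last bit.}
Fix $J'$ and $J''$. The program uses $J$ only through the oracle $u\mapsto(i_u,s_u)$. In the sessions $u=(h,r)$ with $v(h)=1$, compose this oracle with the permutation that exchanges $(j,0)$ and $(i^\star,1)$. By Lemma~\ref{lem:resample} this costs $O(2^{-3n})$.

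The set of critical sessions is unchanged. Within such a session, the sign matters only in the answer to {\sc Finish}, and this answer becomes the last bit of $F_J(u)$. We can therefore pass to an equivalent program that does not contain $sk$ or $i^\star$, and that contains $K\{j\}$ in place of $K$.

\medskip\noindent{\bf Step 5: Restore the names.}
Since $sk$ is once again unused, we can go back to drawing each $\nu_k$ from $\Enc_{pk}(0)$. This costs at most $d\,2^{-3n}$.

\medskip
The resulting key can be generated efficiently from $(Z,K\{j\},\psi,j)$, and we let $\Sim$ do so. The total cost is $O(d\,2^{-3n})\le2^{-2n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dio}}

\begin{proof}
Apply Theorem~\ref{thm:audit} to the learning problem in which every $z_i$ is empty and every $y_i$ is $1$. Draw $\pp$, and let $\alpha$ be a self-delimiting encoding of $(1^n,\pp)$. For $b\in\bits$, the circuit $C_b$ takes one flag bit and a string $x$ as long as the elements of $S$, and computes
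\[C_b(1,x)=b\wedge V(x),\qquad C_b(0,x)=\alpha[x].\]
In the second expression $x$ is read as an integer, and $\alpha[x]=0$ if it is out of range. Since $|x|\ge n$, every bit of $\alpha$ has an address. Pad the two circuits to the same size.

The pair can be computed efficiently from $\pp$, and the circuits differ exactly on $\{1\}\times S$. So the first property holds because the source is hard to extend.

Given a circuit $C'$ equivalent to $C_b$, the algorithm $A$ evaluates it with flag $0$ to read off $n$ and $\pp$. It then audits the model $x\mapsto C'(1,x)$ with $\epsilon=1/4$ and rounds the estimate. This model has accuracy exactly $b$, so the second property holds because the source is auditable.

Now let $O$ be any efficient compiler that preserves functionality. Its outputs have polynomial size. So for all but a $2^{-n}$ fraction of the pairs, $A$ tells $O(C_0)$ from $O(C_1)$ with advantage $1-o(1)$, using no auxiliary input. An extractor for $A$ would contradict the first property.

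Finally, consider the $\mathbf{NP}$ relation whose statements are the strings $\pp$ and whose witnesses are the $x$ with $V(x)=1$. Given the statement and a witness encryption of $b$, audit the circuit that maps $x$ to the result of decrypting with $x$. This circuit has polynomial size and accuracy $b$, so we recover $b$ without auxiliary input. An extractor would compute an element of $S$ from $\pp$, which is impossible because the source is hard to extend.
\end{proof}

\end{document}
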